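# THE ORDER OF PARTIAL CALMNESS IN POLYNOMIAL BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Ye and Zhu proved that the follower's optimality gap is an exact penalty when the lower level problem is linear. For a polynomial lower level problem an $N$th root of the gap is needed, and we ask how large $N$ must be. We assume that the follower's variable lies in a compact box and that, at the reference decision of the leader, all lower level solutions are interior to the box and satisfy the Mangasarian–Fromovitz condition. With $n$ leader variables, $m\ge2$ follower variables and degree $d\ge2$, the worst case lies between $9^{-n}d^{\nu}$ and $(2d-1)^{\nu}$, where $\nu=nm+n+m$, whatever the number of constraints. The lower bound holds even if the follower's solution at the reference decision is unique. If the follower has at most $k\le n$ solutions for every nearby decision, both bounds hold with $\nu=km+n+m$. A uniformly weak sharp minimum of any order reduces $\nu$ to $n+2m$, although its own order can be exponential in $nm$.

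KEY WORDS: Bilevel programming, partial calmness, exact penalty, Hölder error bound, uniformly weak sharp minimum.

Mathematics Subject Classification 2020: Primary 90C31; Secondary 49J52, 90C23.

## 1. INTRODUCTION

Suppose that a *leader* announces $x\in X\subset R^n$ and a *follower* responds by solving

$$(P_x)\qquad \min\ f(x,y)\quad\text{s.t.}\quad y\in\Omega(x):=\{y\in Y:\ h(x,y)=0,\ g(x,y)\le0\},$$

where $Y\subset R^m$ and $h,g$ are vector-valued. Write $V(x)$ for the optimal value and $S(x)$ for the solution set. If ties are broken in the leader's favour, the leader's problem is

$$\text{BLPP}\qquad \min\ F(x,y)\quad\text{s.t.}\quad (x,y)\in\operatorname{gph}S:=\{(x,y):x\in X,\ y\in S(x)\}.$$

A point $y\in\Omega(x)$ belongs to $S(x)$ exactly when the *gap* $G(x,y):=f(x,y)-V(x)$ vanishes. We call BLPP *partially calm of order $N\ge1$* at a local solution $(x^*,y^*)$ if, for some $\mu>0$, this point is also a local solution of

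$$\min\ F(x,y)+\mu\,G(x,y)^{1/N}\quad\text{s.t.}\quad x\in X,\ y\in\Omega(x).$$

Order one is the partial calmness of Ye and Zhu [18]. They established it for linear lower level problems, for minimax problems and under a uniformly weak sharp minimum, and proposed the study of more general lower level problems. Order one is now known to fail already for convex followers [10] and for followers that are linear only in $y$ [17]. Some finite order follows from the Łojasiewicz inequality when $V$ is continuous and semialgebraic, as in the theory of fractional exact penalties [16].

Explicit exponents have been studied mainly for single level systems. For degree $d$ in $l$ variables, the chain $u_{j+1}=u_j^d$ forces the exponent $d^l$, and Kollár [12] proved an upper bound of at most $(2d)^l$ at isolated solutions. Basu and Mohammad-Nezhad [1] obtained $(8d)^{2(l+7)}$ for continuous semialgebraic functions whose graphs are described in degree $d$. This applies to $G$ only after an elimination that raises the degree.

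The closest earlier work is that of Li, Mordukhovich, Nghia and Pham [15]. They prove explicit error bounds for generalized semi-infinite polynomial systems, of which $G\le0$ is an instance, under a weaker constraint qualification than ours. Their exponents grow with the number of constraints and are exponential in a product of dimensions. The lower bounds known to us come from single level chains and are exponential only in a sum.

We show that the product is necessary and identify the exact power of $d$. Our standing hypothesis is the lower level assumption of [18, Theorem 3.1], specialized to polynomial data on a box.

**(A)** *The function $f$ and the components of $h,g$ are polynomials of degree at most $d$, where $d\ge2$. The set $Y$ is a compact box and $x^*\in\operatorname{int}X$. The set $S(x^*)$ is nonempty and lies in $\operatorname{int}Y$, and the Mangasarian–Fromovitz condition (MFCQ) for $(P_{x^*})$ holds at each of its points.*

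Consider all problems that satisfy (A), have a locally Lipschitz $F$, and have at most $k$ points in $S(x)$ for every $x$ near $x^*$. Here $1\le k\le\infty$, and $k=\infty$ means no restriction. Let $L_k(n,m,d)$ be the infimum of the orders that are valid at all local solutions $(x^*,y^*)$ of all these problems. Our main result is that, for $n\ge1$ and $m,d\ge2$,

$$9^{-n}d^{\nu}\ \le\ L_k(n,m,d)\ \le\ (2d-1)^{\nu},\qquad \nu=n+m+m\min\{k,n\}.\tag{1}$$

Thus, for fixed dimensions, each additional optimal response costs a factor of order $d^m$, until there are $n$ of them. These responses need not be visible at $x^*$, since in our examples $S(x^*)$ is a single point.

In §2 we count the follower solutions needed to represent a generalized gradient of $V$. In §3 we prove the upper bound in (1). In §4 we prove the lower bound and treat followers without constraints. Uniformly weak sharp minima are the subject of §5.

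## 2. GENERALIZED GRADIENTS OF THE VALUE FUNCTION

Let $\mathcal L(x,y,\omega,\pi)=f+\langle\omega,h\rangle+\langle\pi,g\rangle$. For $z\in S(x)$ define the convex set

$$\Xi(x,z):=\{\nabla_x\mathcal L(x,z,\omega,\pi):\ \nabla_y\mathcal L(x,z,\omega,\pi)=0,\ \pi\ge0,\ \langle\pi,g(x,z)\rangle=0\},$$

and put $\Xi(x)=\bigcup_{z\in S(x)}\Xi(x,z)$. We use the following estimate of Gauvin and Dubeau [9]; see also [18, Proposition 2.1]. The symbol $\partial$ denotes the Clarke generalized gradient.

**Proposition 2.1:** *Let the data be continuously differentiable and $Y$ compact. If $S(x)$ is nonempty, lies in $\operatorname{int}Y$ and consists of points satisfying MFCQ, then $V$ is Lipschitz near $x$ and $\partial V(x)\subset\operatorname{co}\Xi(x)$.*

Assume (A). There are a bounded open neighbourhood $\mathcal N\subset X\times\operatorname{int}Y$ of $\{x^*\}\times S(x^*)$ and a constant $C$ such that

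$$\|(\omega,\pi)\|\le C\,\|\nabla_yh(x,y)^T\omega+\nabla_yg(x,y)^T\pi\|\tag{2}$$

whenever $(x,y)\in\mathcal N$, $y\in\Omega(x)$, $\pi\ge0$ and $\langle\pi,g(x,y)\rangle=0$. Otherwise a limit of normalized multipliers would contradict MFCQ.

Since $V$ is continuous near $x^*$ and $Y$ is compact, $S$ is upper semicontinuous there. We may therefore fix an open ball $U$ about $x^*$ on which $V$ is Lipschitz and $\{x\}\times S(x)\subset\mathcal N$. Proposition 2.1 applies at every $x\in U$, and by (2) the multipliers defining $\Xi(x)$ are bounded uniformly on $U$.

Carathéodory's theorem represents an element of $\partial V(x)$ by $n+1$ follower solutions. One superfluous solution would cost a factor $d^m$ in (1), so we need a sharper count. The proof of (a) below follows the idea of the projection formula in [4], and (c) is known [7].

**Proposition 2.2:** *Assume (A). There is a finite set $E\subset U$ such that, for $x\in U$, every element of $\partial V(x)$ is a convex combination of $k$ elements of $\Xi(x)$ in each of these cases:*

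*(a) $k=n$ and $x\notin E$;*

*(b) $S(x)$ has at most $k$ points;*

*(c) $k=1$ and $S$ is inner semicontinuous at $x$.*

**Proof:** (a) Let $E$ consist of those $x\in U$ for which $\Xi(x)$ contains $n+1$ affinely independent vectors. This set is semialgebraic. Suppose it is infinite. By semialgebraic choice and piecewise smoothness, there are $C^1$ curves $x(t)\in E$ and $z_0(t),\dots,z_n(t)\in S(x(t))$ on an open interval, with $x'(t)\neq0$, and affinely independent vectors $\xi_i(t)\in\Xi(x(t),z_i(t))$.

Along $(x(t),z_i(t))$ the function $h$ is zero. Each component of $g$ is nonpositive, so its derivative vanishes wherever it is active. Differentiating $V(x(t))=f(x(t),z_i(t))$ therefore gives

$$\frac{d}{dt}V(x(t))=\langle\xi_i(t),x'(t)\rangle,\qquad i=0,\dots,n.$$

Thus the $\xi_i(t)$ lie in one hyperplane, a contradiction. So $E$ is finite. For $x\notin E$ the affine hull of $\Xi(x)$ has dimension at most $n-1$, and Carathéodory's theorem gives (a).

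(b) This follows from the convexity of each $\Xi(x,z)$.

(c) Fix $z\in S(x)$ and $\varepsilon>0$. Add to $f$ a nonnegative $C^1$ function of $y$ that vanishes exactly on $\|y-z\|\le\varepsilon$. By inner semicontinuity, $V$ is unchanged near $x$. Proposition 2.1 gives

$$\partial V(x)\subset\operatorname{co}\bigcup\{\Xi(x,z'):z'\in S(x),\ \|z'-z\|\le\varepsilon\}.$$

The multipliers are bounded, and their defining conditions are closed. Letting $\varepsilon\to0$ shows that $\partial V(x)$ lies in the compact convex set $\Xi(x,z)$. ■

## 3. AN UPPER BOUND FOR THE ORDER OF PARTIAL CALMNESS

We first need a gradient inequality for an ordinary Lagrangian whose exponent does not depend on the number of multipliers. The binomial count in its proof is of the kind found in [12]. The estimate on a normalized blow-up is the method of Ein and Lazarsfeld [8]; see also [14, §10.5].

**Lemma 3.1:** *Let $\Phi,q_1,\dots,q_p$ be real polynomials of degree at most $d$ in $\nu\ge1$ variables, where $d\ge2$. Put $N=(2d-1)^\nu$. For each $R>0$ there are $c,\eta>0$ such that*

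$$\Big\|\nabla\Phi(u)+\sum_j\lambda_j\nabla q_j(u)\Big\|\ge c\,|\Phi(u)|^{1-1/N}$$

*whenever $\|u\|\le R$, $\|\lambda\|\le R$, $|\Phi(u)|\le\eta$ and $\lambda_jq_j(u)=0$ for all $j$.*

**Proof:** Consider the gradients of those $q_j$ that vanish at $u$. Among them choose a basis of their span having maximal volume, say with $l$ elements. By Cramer's rule the others have coordinates of modulus at most one in this basis. After enlarging $R$ by a fixed factor, we may assume that $\lambda$ is supported on these $l$ indices.

The point $u$ lies on an irreducible component $Z$, of dimension $\nu-l$, of the complex zero set of these $l$ polynomials. Bézout's inequality gives $\deg Z\le d^l$. There are finitely many choices of the indices and of $Z$, so we fix one and number the indices $1,\dots,l$.

On $W=Z\times\mathbb C^l$ put $r_i=\partial_i\Phi+\sum_{j\le l}\lambda_j\partial_iq_j$. Since the $q_j$ vanish on $Z$,

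$$d\Phi=\sum_{i=1}^\nu r_i\,du_i\quad\text{on }W.\tag{3}$$

If all $r_i$ vanish on $W$, then $\Phi$ is constant there and the assertion is trivial for small $\eta$. Assume otherwise.

The projective variety $\overline W=\overline Z\times\mathbb P^l$ has dimension $\nu$. The $r_i$ extend to sections of the ample line bundle $\mathcal O(d-1,1)$, whose degree on $\overline W$ is

$$\binom\nu l(d-1)^{\nu-l}\deg Z\le\binom\nu l(d-1)^{\nu-l}d^l\le N-1.$$

Let $\rho:W'\to\overline W$ be the normalized blow-up of the ideal generated by these sections. The pulled-back ideal defines an effective Cartier divisor $\Gamma=\sum a_i\Gamma_i$, with prime divisors $\Gamma_i$ and integers $a_i\ge1$.

The classes $A=\rho^*\mathcal O(d-1,1)$ and $B=A-\Gamma$ are globally generated. Their sum is ample, because $W'$ maps finitely to $\overline W\times\mathbb P^{\nu-1}$. Hence, for each $i$, the integers $A^jB^{\nu-1-j}\cdot\Gamma_i$ are nonnegative and not all zero. It follows that

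$$N-1\ge A^\nu-B^\nu=\sum_ia_i\sum_{j=0}^{\nu-1}A^jB^{\nu-1-j}\cdot\Gamma_i\ge\sum_ia_i.\tag{4}$$

Suppose $\Gamma_i$ meets $\rho^{-1}(W)$. Near a general point of $\Gamma_i$, the variety $W'$ is smooth and $\Gamma_i=\{\tau=0\}$ for a local coordinate $\tau$. By (3), every partial derivative of $\Phi\circ\rho$ is divisible by $\tau^{a_i}$. So $\Phi\circ\rho$ equals a constant $\gamma_i$ on $\Gamma_i$, and $\Phi\circ\rho-\gamma_i$ is divisible by $\tau^{a_i+1}$.

Choose $\eta>0$ smaller than every nonzero $|\gamma_i|$. Let $O$ be the Zariski open subset of $\rho^{-1}(W)$ on which $\Phi\circ\rho$ avoids the nonzero $\gamma_i$. If $\chi$ is a local equation of $\Gamma$, then $(\Phi\circ\rho)^{N-1}/\chi^N$ has order at least

$$(N-1)(a_i+1)-Na_i=N-1-a_i\ge0$$

along every $\Gamma_i$ meeting $O$, by (4). By normality this function is regular. Since $\chi$ belongs to the ideal generated by the $r_i$, we obtain $|\Phi|^{N-1}\le C\|r\|^N$ locally on $O$. Finally, $\rho$ is proper and surjective, so one constant serves on the compact subset of $W$ where $\|u\|,\|\lambda\|\le R$ and $|\Phi|\le\eta$. ■

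As in [15], we apply the gradient inequality to a Lagrangian containing several copies of the lower level variable.

**Theorem 3.1:** *Assume (A), with $n,m\ge1$, and let $y^*\in S(x^*)$. Suppose that one of the following holds:*

*(a) $k=n$;*

*(b) $S(x)$ has at most $k$ points for all $x$ near $x^*$;*

*(c) $k=1$ and $S$ is inner semicontinuous at all $x$ near $x^*$.*

*Put $N=(2d-1)^{n+m+km}$. Then there is $C>0$ such that*

$$\operatorname{dist}((x,y),\operatorname{gph}S)\le C\,G(x,y)^{1/N}\tag{5}$$

*for all $(x,y)$ near $(x^*,y^*)$ with $y\in\Omega(x)$. If $F$ is locally Lipschitz and $(x^*,y^*)$ is a local solution, then BLPP is partially calm of order $N$ there.*

**Proof:** Shrink $U$ so that the hypothesis holds throughout $U$. Take a closed ball $\mathcal B\subset\mathcal N\cap(U\times R^m)$ centred at $w^*=(x^*,y^*)$. Let $K$ be the compact set of $(x,y)\in\mathcal B$ with $y\in\Omega(x)$.

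We claim that there are $c,\eta\in(0,1]$ with the following property. If $w=(x,y)\in K\cap\operatorname{int}\mathcal B$ satisfies $0<G(w)\le\eta$ and minimizes $G+\kappa\|\cdot-w\|$ on $K$ for some $\kappa\ge0$, then

$$\kappa\ge c\,G(w)^{1-1/N}.\tag{6}$$

We may assume $\kappa\le1$. Apply the nonsmooth multiplier rule [5, Theorem 6.1.1], whose abnormal case is excluded by (2). It gives $\xi\in\partial V(x)$ and $(\omega,\pi)$, with $\pi\ge0$ and $\langle\pi,g(w)\rangle=0$, such that

$$\zeta:=\nabla_{(x,y)}\mathcal L(x,y,\omega,\pi)-(\xi,0)$$

has norm at most $\kappa$. By (2), $(\omega,\pi)$ is bounded independently of $w$.

Suppose $x\notin E$. By Proposition 2.2, $\xi$ is a convex combination $\sum_{i=1}^k\alpha_i\nabla_x\mathcal L(x,z_i,\omega_i,\pi_i)$, where $z_i\in S(x)$ and $(\omega_i,\pi_i)$ is a multiplier at $z_i$. As a function of $u=(x,y,z_1,\dots,z_k)$, the polynomial

$$\mathcal L(x,y,\omega,\pi)-\sum_i\alpha_i\mathcal L(x,z_i,\omega_i,\pi_i)$$

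has gradient $(\zeta,0,\dots,0)$ at the point in question. It equals $\Phi(u):=f(x,y)-f(x,z_1)$ plus a linear combination of the components of

$$h(x,y),\quad g(x,y),\quad h(x,z_i),\quad g(x,z_i),\quad f(x,z_i)-f(x,z_1).$$

The coefficients are uniformly bounded, and every polynomial with a nonzero coefficient vanishes at $u$. Since $\Phi(u)=G(w)$, Lemma 3.1 in $n+m+km$ variables gives (6).

For each of the finitely many $x\in E$, apply Lemma 3.1 in the variable $y$ alone to $f(x,\cdot)-V(x)$, $h(x,\cdot)$ and $g(x,\cdot)$. This bounds the $y$-component of $\zeta$ from below and again gives (6), because $(2d-1)^m\le N$. The claim is proved.

Now take $w_0\in K$ and let $w$ minimize $G^{1/N}+\frac c{2N}\|\cdot-w_0\|$ on $K$. Then

$$G(w)\le G(w_0),\qquad \|w-w_0\|\le\frac{2N}{c}\,G(w_0)^{1/N}.$$

If $w_0$ is close enough to $w^*$, then $w\in\operatorname{int}\mathcal B$ and $G(w)\le\eta$. Suppose $G(w)>0$. By the triangle inequality and the concavity of the $N$th root, $w$ minimizes $G+\frac c2G(w)^{1-1/N}\|\cdot-w\|$ on $K$. This contradicts (6). Hence $w\in\operatorname{gph}S$, which proves (5).

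For the last assertion, $F(w)\ge F(w^*)$ when $w_0$ is close to $w^*$. If $L_F$ is a Lipschitz constant of $F$, then $F(w_0)+L_FC\,G(w_0)^{1/N}\ge F(w^*)$. ■

## 4. LOWER BOUNDS FOR THE ORDER OF PARTIAL CALMNESS

### 4.1 A Follower with a Unique Solution at $x^*$

The follower's variables can hold one chain of powers, of total degree about $d^m$. We make this chain act repeatedly. The follower gains by choosing a small positive number $s$, but a leader variable can forbid a range of values of $s$ whose endpoints are related by the chain. Leaving only a tiny gain takes several such ranges placed end to end, and their exponents multiply.

Reusing one formula under a universal quantifier is a classical device in real algebra [6]. Repeated squaring in a lower level problem appears, for a different purpose, in [2].

**Theorem 4.1:** *Let $1\le k\le n$ and $m,d\ge2$. There is a problem satisfying (A) at $x^*=0$, with $F$ linear, such that:*

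*(i) $S(0)=\{0\}$, and $S(x)$ has at most $k$ points for every $x\in X$;*

*(ii) $(0,0)$ is a global solution of BLPP;*

*(iii) partial calmness of order $N$ at $(0,0)$ requires $N\ge9^{-n}d^{\,n+m+km}$.*

**Proof:** Let $e$ be the largest even integer not exceeding $d$. Put

$$p=n-k+1,\qquad Q=e\,d^{m-2},\qquad D=(d-1)Q,$$

$$\sigma(x)=\sum_{j=1}^{p-1}\big(x_{j+1}-x_j^{e/2}\big)^2+x_p^e.$$

Then $\sigma\ge0$, and $\sigma(x)>0$ if $x_1\ne0$. Let $d_1=e$ and $d_j=d$ for $j\ge2$. Take $X=[-1,1]^n$, $Y=[-1,1]^m$ and

$$F=-y_1,\qquad f=y_m-y_{m-1}^{d_{m-1}},\qquad H=y_m^{d-1}.$$

The follower's equality constraints are $y_{j+1}=y_j^{d_j}$ for $1\le j\le m-2$. The inequality constraints are

$$2f\ge H-x_1,\tag{7}$$

$$2f\ge y_1(x_1-H),\tag{8}$$

$$2f\ge-H,\tag{9}$$

$$2f\ge-y_1-\sigma(x),\tag{10}$$

$$2f\ge-y_1x_j-x_j^e-H,\qquad j=p+1,\dots,n.\tag{11}$$

All degrees are at most $d$, and $(0,\dots,0,1)$ is feasible for every $x\in X$. A point satisfying the equalities is determined by $s=-y_1$ and $\varphi=f(y)$, and it has $y_m=\varphi+s^Q$. We shall use three observations.

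* Every feasible point has $y_m\ge0$. Otherwise $2\varphi\le-2|y_m|<-H$, contrary to (9).
* A feasible point at which (7)–(11) are all strict is not optimal, because $y_m$ can be decreased.
* A feasible point with $y_1\ge0$ has $\varphi\ge0$, because the right side of (7) or of (8) is nonnegative.

*Step 1: the case $x_1\le0$.* Let $y$ be feasible with $y_1\ne0$. By (7), $\varphi\ge0$. Hence $y_m>\varphi\ge0$ and $H>0$, and (7) now gives $\varphi>0$. The point $(0,\dots,0,\varphi)$ has the same objective value and a smaller $H$, and it satisfies all the inequalities strictly. So $y$ is not optimal. Thus

$$S(x)=\{(0,\dots,0,V(x))\},$$

and in particular $S(0)=\{0\}$.

At $(0,0)$ the equality gradients are independent and orthogonal to the last coordinate direction of $y$. In that direction $2f$ has derivative $2$, while every right side in (7)–(11) has derivative at most $1$. Hence (A) holds.

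*Step 2: the case $x_1>0$.* For $\varphi=0$ and small $s>0$ we have $H=s^D$, and all the inequalities are strict. Therefore $V(x)<0$, and every solution has $y_1<0$. Together with Step 1 this proves (ii).

Suppose there are $k+1$ solutions, corresponding to $0<s_0<\dots<s_k$. Fix $\varphi=V(x)$ and let $s$ range over $[s_0,s_k]$. The corresponding points lie in $Y$. The function $H(s)=(\varphi+s^Q)^{d-1}$ is positive by (9), strictly increasing and strictly convex.

The right sides of (7), (9) and (10) are strictly monotone in $s$. That of (8) is $sH(s)-sx_1$, which is strictly convex. So these four inequalities are strict on $(s_0,s_k)$.

The right side of each inequality (11) is strictly concave and is at most $2\varphi$ at every $s_i$. It can therefore reach $2\varphi$ in at most one of the $k$ intervals $(s_{i-1},s_i)$. There are only $k-1$ such inequalities, so on some interval all the inequalities are strict. This contradicts $\varphi=V(x)$ and proves (i).

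*Step 3: a curve with a small gap.* For small $t>0$, let $y(t)$ be the point with $y_1=t$ and $\varphi=0$. Define $x(t)$ and auxiliary numbers $b_j$ by

$$x_1=t^D,\qquad x_{j+1}=x_j^{e/2}\quad(j<p),\qquad b_p=\sigma(x)=t^{2D(e/2)^p},$$

$$x_j=2b_{j-1}^{D-1},\qquad b_j=2x_j^{e-1}\qquad(p<j\le n).$$

Then $y(t)\in\Omega(x(t))$ and $(x(t),y(t))\to(0,0)$.

Consider any point of $\Omega(x(t))$ with $\varphi<0$. It has $s>0$ and $H\le s^D$, and (10) gives $s<b_p$. If $s<b_{j-1}$, then $H\le sx_j/2$. Inequality (11) then yields $sx_j/2<x_j^e$, that is, $s<b_j$. By induction $s<b_n$, and (9) gives $|\varphi|\le b_n^D$. Consequently

$$G(x(t),y(t))\le Ct^{N_0},\qquad N_0=2(e/2)^pD^2\big((D-1)(e-1)\big)^{k-1}.\tag{12}$$

Since $F(x(t),y(t))=-t$, partial calmness of order $N$ requires $N\ge N_0$.

It remains to estimate $N_0$. We have $e/2\ge d/3$ and $D\ge4d^m/9$. The product $(D-1)(e-1)$ is at least $2^{m-2}$ if $d=2$, and at least $(d-2)^2d^{m-1}$ if $d\ge3$. In both cases it is at least $d^{m+1}/9$. Hence

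$$N_0\ge\tfrac{32}{81}\,3^{-p}\,9^{-(k-1)}d^{\,n+m+km}\ge9^{-n}d^{\,n+m+km}.\qquad■$$

Theorems 3.1 and 4.1 together prove (1).

**Remark 4.1:** For $k=n$, the ratio $N_0/d^{nm+n+m}$ tends to one as $d\to\infty$. For $k=n$ and quadratic data, (12) reads

$$N_0=2^{2m-1}(2^{m-1}-1)^{n-1}.$$

This exceeds $10^{30}$ when $n=m=10$.

**Remark 4.2:** The point $y(t)$ is a strict local minimizer of $(P_{x(t)})$. Indeed, feasible points with $y_1>0$ have $\varphi\ge0$, and equality forces $H=x_1$ and hence $y=y(t)$. The curve in Step 3 therefore satisfies every necessary condition for local optimality of the follower. Adding such conditions to the constraints, as in the combined program of [19], does not remove the lower bound.

### 4.2 The Unconstrained Lower Level Problem

The preceding example has degenerate inequality constraints. We now show that, for fixed dimensions, the growth $d^{nm+n+m}$ persists without constraints. The result also covers $m=1$.

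**Proposition 4.1:** *Let $n,m,q\ge1$ be integers. There is a problem satisfying (A) with $d=2q(n+1)$, with no constraints $h,g$ and with $F$ linear, which has a unique global solution and is not partially calm there of any order below $2^nq^{nm+n+m}$.*

**Proof:** Put $M=2q^{m+1}$ and

$$T(\alpha,z)=(z_1-\alpha^q)^2+\sum_{j<m}(z_{j+1}-z_j^q)^2.$$

For $|\alpha|\le1$ and $z\in[-n-1,n+1]^m$, induction along the chain gives $|z_m-\alpha^{q^m}|\le C\sqrt{T}$. We can therefore choose $\varepsilon>0$ such that $\varepsilon z_m^{2q}\le(\alpha^M+T)/2$ on this set.

Take $Y=[-1,n+1]^m$. Write $z^i=(y_1-i,y_2,\dots,y_m)$ and $x_{n+1}=0$, and define

$$P_0=\sum_{j<m}(y_{j+1}-y_j^q)^2+(x_1-y_m^q)^2,$$

$$P_i=T(x_i,z^i)+x_{i+1}-\varepsilon(z^i_m)^{2q},\qquad i=1,\dots,n.$$

Then

$$P_i\ge\tfrac12T(x_i,z^i)+x_{i+1}-\tfrac12x_i^M.\tag{13}$$

Choose $X=[-\delta,\delta]^n$ with $\delta$ so small that, for $i\ge1$, the inequality $P_i\le0$ implies $|y_1-i|<1/2$. Let $f=P_0P_1\cdots P_n$ and $F=y_1$.

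By (13), $S(0)$ consists of the interior points $(i,0,\dots,0)$, $0\le i\le n$. So (A) holds at $x^*=0$.

If $x\ne0$, let $i$ be the last index with $x_i\ne0$. Near the zero of $T(x_i,z^i)$, the factor $P_i$ is negative and the factors $P_j$ with $j\ne0,i$ are positive. Since $P_0>0$ on a dense set, $V(x)<0$. Every solution then has a negative factor, and so has $y_1>1/2$. Thus $(0,0)$ is the unique global solution of BLPP.

Finally, consider the curve

$$y_1=-t,\qquad y_{j+1}=y_j^q,\qquad x_1=y_m^q,\qquad x_{i+1}=x_i^M\quad(i<n).$$

On it $f=0$ and $F=-t$. For this $x$, (13) shows that $P_0,\dots,P_{n-1}\ge0$ and $P_n\ge-x_n^M/2$ throughout $Y$. Hence $G\le Cx_n^M=Ct^{q^mM^n}$, and $q^mM^n=2^nq^{nm+n+m}$. ■

## 5. UNIFORMLY WEAK SHARP MINIMA OF HIGHER ORDER

We say that $\{(P_x):x\in X\}$ has a *uniformly weak sharp minimum of order $N$* if, for some $C>0$,

$$\operatorname{dist}(y,S(x))\le C\,G(x,y)^{1/N}\qquad\forall x\in X,\ y\in\Omega(x).\tag{14}$$

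Order one is the notion introduced in [18]. The argument of [18, Proposition 5.1] turns (14) into partial calmness of the same order. We show that (14) implies a bound that does not depend on its own order, and that this bound can be far better.

We use the Łojasiewicz inequality in the following form [3, Corollary 2.6.7]. If $a,b$ are continuous semialgebraic functions on a compact semialgebraic set and $a$ vanishes wherever $b$ does, then $|a|^N\le C|b|$ for some $N$ and $C$.

**Corollary 5.1:** *Assume (A), let $F$ be locally Lipschitz, and suppose that (14) holds for some order. Then BLPP is partially calm of order $(2d-1)^{n+2m}$ at every local solution $(x^*,y^*)$. For $m\ge2$, this order cannot in general be replaced by one below $9^{-n}d^{\,n+2m}$.*

**Proof:** Let $x\in U$, $z\in S(x)$ and $x_i\to x$. By MFCQ there are, for large $i$, points $y_i\in\Omega(x_i)$ with $y_i\to z$. Then $G(x_i,y_i)\to0$, and (14) gives $\operatorname{dist}(z,S(x_i))\to0$. So Theorem 3.1(c) applies.

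For the second assertion take the problem of Theorem 4.1 with $k=1$, and shrink $X$ to a compact box in $U$ centred at $0$. There $S$ is single-valued and upper semicontinuous, hence continuous. The Łojasiewicz inequality gives (14) for some order. ■

For a fixed $x$, the exponent in a lower level error bound does not depend on $n$; see [11, §2]. Indeed, under (A) the proof of Theorem 3.1 with $x$ frozen gives $(2d-1)^m$. Requiring one constant for all $x$ changes this completely.

**Theorem 5.1:** *Let $n\ge3$, $m\ge6$ and $d\ge2$. There is a lower level problem on $X=[-1,1]^n$, with $V\equiv0$ and satisfying (A) at every interior point of $X$, for which (14) holds for some order but for no order below $d^{(n-2)(m-4)}$.*

**Proof:** Put $l=m-3$ and $D=d^l\ge8$. Write $y=(y_1,\dots,y_l,r,u,\varphi)\in Y=[-2,2]^m$ and $s=y_1$. The follower minimizes $\varphi$ subject to

$$y_{j+1}=y_j^d\quad(j<l),\qquad u=rs,$$

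and to the constraints that $\varphi$ be at least each of

$$0,\quad-s,\quad s-x_1^2,\quad-r,\quad r-x_1^2,\quad rx_n-s,\quad ux_j-x_j^2-y_l^d\quad(1<j<n).$$

The point $y=0$ is always feasible, so $V\equiv0$. The equality gradients are independent, and increasing $\varphi$ verifies MFCQ. The set $S(x)$ lies in $\operatorname{int}Y$ and is parametrized by the pairs $(r,s)$ satisfying

$$0\le r,s\le x_1^2,\qquad rx_n\le s,\qquad rsx_j\le x_j^2+s^D\quad(1<j<n).\tag{15}$$

We first show that $S$ is continuous. Its graph is compact, so only inner semicontinuity needs proof. If $x_1=0$, then $S(x)=\{0\}$, and $0$ belongs to every $S(x')$. If $x_1\ne0$, each solution of (15) is a limit of strict solutions, obtained as follows.

* If $r=0$, move $s$ into $(0,x_1^2)$ and then take $r>0$ sufficiently small.
* If $r,s>0$, decrease $r$ slightly and then decrease $s$ by a sufficiently small amount.
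* If $r>0=s$, then $x_n\le0$. Decrease $r$ slightly and take $s>0$ sufficiently small.

Strict solutions persist under small changes of $x$, so $S$ is continuous. Hence $\operatorname{dist}(y,S(x))$ is continuous and semialgebraic, and (14) holds for some order.

For small $t>0$ put $x_1=\sqrt t$, $b_1=t$ and

$$x_j=\frac{4b_{j-1}^{D-1}}t,\qquad b_j=\frac{4x_j}t\quad(1<j<n),\qquad x_n=\frac{2b_{n-1}}t.$$

Each $b_j$ is a constant times $t^{a_j}$, where $a_1=1$ and

$$a_j=(D-1)a_{j-1}-2\ge(D-3)a_{j-1}\ge d^{m-4}a_{j-1}.$$

In particular $x\to0$ as $t\to0$.

Suppose a solution of (15) has $r>t/2$. We have $s\le b_1$. If $s\le b_{j-1}$, then $s^D\le tsx_j/4$, so (15) gives $tsx_j/4\le x_j^2$, that is, $s\le b_j$. By induction $s\le b_{n-1}<rx_n$, which contradicts (15). Thus $r\le t/2$ on $S(x)$.

The point with $s=0$, $r=t$ and $\varphi=2b_{n-1}$ is feasible. Its gap is $2b_{n-1}$, and its distance from $S(x)$ is at least $t/2$. Hence (14) requires $N\ge a_{n-1}\ge d^{(n-2)(m-4)}$. ■

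**Remark 5.1:** For this follower with $d=2$ and $n=m$, passing directly from (14) to partial calmness gives no order below $2^{(n-2)(n-4)}$. Corollary 5.1 gives the order $27^n$ for every locally Lipschitz $F$, at every local solution with $x^*\in\operatorname{int}X$.

## 6. CONCLUSION AND FUTURE RESEARCH

Under (A), and for fixed $n$ and $m$, the worst order of partial calmness grows exactly like $d^{nm+n+m}$. For $m\ge2$ it drops to $d^{km+n+m}$ when the follower has at most $k\le n$ solutions for every decision near $x^*$, and to $d^{n+2m}$ under a uniformly weak sharp minimum of any order. Uniqueness at $x^*$ alone does not reduce it, and neither do the follower's local optimality conditions.

Two questions remain open here. The two sides of (1) differ by a factor of at most $9^n2^\nu$, and we have not determined the best constant. Theorem 5.1 gives only a lower bound for the worst order of a uniformly weak sharp minimum. It would be interesting to know whether that order also grows like $d^{nm+n+m}$. All our bounds concern worst cases; for generic problems with one leader variable, see [13].
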